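\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.6cm]{geometry}
\def\d{{\rm d}}
\def\1{\mathbf{1}}
\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\vec}{\bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\title{Change-point detection in cross-sectional dependence when the margins switch at unobserved memoryless times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A break in the copula of multivariate data can be tested when the margins change at a few known instants. We suppose instead that they change at unobserved random instants, separated by independent geometric durations of mean $T$. The successive margins are arbitrary continuous distributions, and the observations are independent given the margins and the instants. This covers Markov-switching margins on any state space. We show that every fixed break in the copula, away from the ends of the sample, can be detected consistently if and only if $T>2$. Measure the break by the law of the ranks of a fixed number of observations. Then the minimax detection rate for fixed $T>2$ is $n^{-(T-2)/(2T-2)}$, up to logarithmic factors. The rate $n^{-1/2}$ is attainable if $T$ is at least of order $\log n$, and is not if $T=o(\log n)$. If $T/\log n\to\infty$ and the copula satisfies the usual first-order smoothness condition, an explicit rank statistic is asymptotically equivalent to the Cram\'er--von Mises statistic computed with all margins known.
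\end{abstract}
\begin{keyword}
non-parametric tests, empirical copula, hidden Markov model, minimax rate, rank patterns
\end{keyword}
\maketitle

\section{Introduction}

Let $\vec X_1,\ldots,\vec X_n$ be random vectors of dimension $d\ge2$ with continuous marginal cumulative distribution functions (m.c.d.f.s). By the theorem of \citet{Skl59}, the law of each vector is described by its m.c.d.f.s and a unique copula. The vectors are therefore identically distributed exactly when two hypotheses hold together:
\begin{align*}
H_{0,m}&:\ \text{the m.c.d.f.s of $\vec X_i$ do not depend on $i$},\\
H_{0,c}&:\ \text{the copula of $\vec X_i$ does not depend on $i$}.
\end{align*}
To decide whether the dependence has changed, one has to test $H_{0,c}$ without assuming $H_{0,m}$.

The test of \citet{BKRS14} is sensitive to a break in the copula, but it is calibrated under both hypotheses. \citet{Roh16} allows a fixed number of marginal breaks at known instants, and shows that ranking the data separately between these instants leaves the null limit unchanged; see also \citet{BKK17}. Rohmer warns that overlooked marginal breaks can cause rejection, and leaves the case of unknown instants open. Other approaches fit a parametric model for the marginal dynamics \citep{NRB22,HS26}, or study correlations after smoothing the means and variances \citep{DWZ19}.

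The aim of this paper is to determine what is lost when the instants are not known. We let the marginal breaks arrive at random, with probability $1/T$ at each step, and we place no restriction on the successive continuous m.c.d.f.s. This includes the regime-switching mechanism of \citet{Ham89}, with an arbitrary state space. There are about $n/T$ breaks, and in general they cannot be located. For serially independent latent vectors and one copula break in the central part of the sample, we obtain the following results.
\begin{itemize}
\item If $T\le2$, a jump of Kendall's tau from $0$ to $1/2$ can be imitated exactly. If $T>2$, one test detects every fixed change of copula, with no smoothness assumption (Theorem~\ref{T1}).
\item For fixed $T>2$, the minimax rate is $n^{-(T-2)/(2T-2)}$ up to logarithmic factors. The change is measured by the law of the ranks of $k$ observations, and the exponent is the same for every fixed $k\ge2$ (Theorem~\ref{T2}).
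\item For the same distances, the rate $n^{-1/2}$ holds if $T$ is at least of order $\log n$, and fails if $T=o(\log n)$ (Theorem~\ref{T3}).
\item If $T/\log n\to\infty$ and the copula satisfies Condition~\ref{smooth}, the limit found by \citet{Roh16} is recovered. So is the local power of the Cram\'er--von Mises test applied to the latent sample (Theorem~\ref{T4}). This allows $o(n/\log n)$ unlocated breaks of arbitrary sizes.
\end{itemize}

The tests compute rank statistics on observations separated by various gaps, and extrapolate to gap zero, where no break can intervene. Linear extrapolation in the lag was used to estimate a noise variance by \citet{MS99} and \citet{HNX21}; \citet{Liu25} test for autocorrelation under frequent mean shifts. Linear extrapolation leaves a bias here, because regimes of length one are frequent.

The extrapolation in a single gap is a binomial inversion problem, of the kind met in population recovery. Its treatment by analytic functions on tangent discs, and the use of such functions in lower bounds, come from \citet{MS13} and \citet{PSW17}. We combine several gaps by a continuous form of the construction of \citet{Smo63}. The quadratically spaced gaps of Section~3 are suggested by \citet{BEK99}. The main additional difficulty in the lower bounds is that the data form one dependent sequence, whose entire law must be matched while the copula stays constant.

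For hidden Markov models with finitely many states, an ergodic transition matrix of full rank and distinct emission laws, all parameters are identifiable \citep{AHL16}. Our results need none of these conditions and are uniform over the margins. Rank patterns have been used for inference on copulas with fixed margins by \citet{BG26}.

The paper is organized as follows. Section~2 introduces the model and treats a fixed mean duration $T$. Section~3 lets $T$ depend on $n$. Section~4 discusses the assumptions. The proofs are in the appendices.

\section{Break detection in the copula when the mean time between marginal breaks is fixed}

\subsection{The model}

Fix integers $d\ge2$ and $p\ge1$. Let $T\ge1$ and $\lambda=1/T$. The break indicators $\zeta_2,\zeta_3,\ldots$ are independent Bernoulli variables with mean $\lambda$. In order to include the setting of \citet{Roh16}, we also allow deterministic instants $0=m_0\le m_1\le\dots\le m_{p+1}=n$. For $0\le q\le p$ and $m_q<i\le m_{q+1}$, we observe
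\begin{equation}\label{model}
X_{ij}=\big(F_j^{q,N_i}\big)^{-1}(U_{ij}),\quad j=1,\ldots,d,\qquad\text{where } N_i=\sum_{s=m_q+2}^{i}\zeta_s .
\end{equation}
The latent vectors $\vec U_i$ have uniform margins, and are independent of each other and of $\vec\zeta$. The $F_j^{q,r}$, $r\ge0$, are arbitrary continuous distribution functions. They may depend on $n$, and they may be random if they are independent of the $\vec U_i$ and $\vec\zeta$. Only the $\vec X_i$ are observed, and the $m_q$ are unknown. From now on, $H_{0,c}$ means that all $\vec U_i$ have the same distribution function $C$.

Suppose, for example, that the margins are determined by a hidden homogeneous Markov chain that stays in its current state with probability at least $1-\lambda$. Its kernel has the form $(1-\lambda)I+\lambda\mathsf K$. Taking the successive margins along a chain with kernel $\mathsf K$ gives \eqref{model}. No stationarity or recurrence is needed.

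Repeating each set of margins a geometric number of times shows that the model with parameter $T$ contains those with larger parameters. Thus $T$ is only a lower bound on the mean duration of a regime.

The \emph{pattern} of $k$ vectors is the $k\times d$ array of their componentwise ranks. Ties have probability zero. Let $\pi_k(C)$ be the law of the pattern of $k$ independent vectors with copula $C$, and put
$$
\Delta_k(C,C')=\|\pi_k(C)-\pi_k(C')\|_1 .
$$
The change in Kendall's tau of any two components is at most $\Delta_2$. The sequence $\Delta_k(C,C')$ is nondecreasing in $k$. If $C\ne C'$, it is positive for large $k$, because $\pi_k(C)$ determines the mean of the empirical copula of $k$ observations, and this mean tends to $C$.

Let $\mathcal H_0(T)$ be the set of laws of \eqref{model} under $H_{0,c}$. Let $\mathcal H_1(T,C,C')$ be the set of laws for which $\vec U_i\sim C$ for $i\le t^*$ and $\vec U_i\sim C'$ for $i>t^*$, for some $t^*\in[n/4,3n/4]$. The minimax risk is
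$$
\mathcal R_n(T,k,\delta)=\inf_\phi\Big\{\sup_{\mathcal H_0(T)}\E\phi+\sup_{\Delta_k(C,C')\ge\delta}\ \sup_{\mathcal H_1(T,C,C')}\E(1-\phi)\Big\},
$$
where the infimum is over all tests, whether or not they are based on ranks.

\subsection{Extrapolation to gap zero}

For a vector of positive integer gaps $\vec h=(h_1,\ldots,h_{k-1})$, write $|\vec h|=\sum_a h_a$. The numbers of random breaks in these gaps have the law
$$
\beta_{\vec h}={\rm Bin}(h_1,\lambda)\otimes\dots\otimes{\rm Bin}(h_{k-1},\lambda).
$$
Let $\beta_{\vec0}$ be the unit mass at the origin. Take real weights $w(\vec h)$ that vanish for $|\vec h|>L$, where $L\le n/8$, and put $n'=n-L$. For a function $\varphi$ of the pattern with values in $[0,1]$, define
$$
Y_i=\sum_{\vec h}w(\vec h)\,\varphi\big(\vec X_i,\vec X_{i+h_1},\vec X_{i+h_1+h_2},\ldots,\vec X_{i+|\vec h|}\big),\qquad i\le n'.
$$
Three numbers describe the quality of the weights:
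$$
b=\Big\|\sum_{\vec h}w(\vec h)\beta_{\vec h}-\beta_{\vec0}\Big\|_1,\qquad A=\sum_{\vec h}|w(\vec h)|,\qquad A_1=\sum_{\vec h}|w(\vec h)|\,|\vec h| .
$$

\begin{prop}\label{P1}
Consider model \eqref{model} with deterministic $F_j^{q,r}$ and at most one change of copula. Let $\theta_i$ be the mean of $\varphi$ over $k$ independent copies of $\vec U_i$. For any constants $\xi_i\in[-1,1]$,
\begin{align}
\Big\|\max_{t\le n'}\Big|\sum_{i\le t}\xi_i\{\E(Y_i\mid\vec\zeta)-\theta_i\}\Big|\Big\|_{L^2}&\le nb+2A_1\sqrt{\lambda n}+(p+2)L(A+1),\label{P1a}\\
\Big\|\max_{t\le n'}\Big|\sum_{i\le t}\xi_i\{Y_i-\E(Y_i\mid\vec\zeta)\}\Big|\Big\|_{L^2}&\le kA\sqrt n.\label{P1b}
\end{align}
\end{prop}

Write $Y_i^\sigma$ when $\varphi$ is the indicator of the pattern $\sigma$, and let $\bar Y^\sigma$ be the average over $i\le n'$. Our first statistic is
$$
V_n=\max_{t\le n'}\sum_\sigma\Big|\frac1{n'}\sum_{i\le t}(Y_i^\sigma-\bar Y^\sigma)\Big| .
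$$
Let $v_n$ be its value when each $Y_i^\sigma$ is replaced by the corresponding $\theta_i$. Then $v_n=0$ on $\mathcal H_0(T)$. On $\mathcal H_1(T,C,C')$ we have $t^*/n'\in[1/4,6/7]$, so that $v_n\ge\Delta_k(C,C')/9$. Proposition~\ref{P1}, applied conditionally on the $F_j^{q,r}$, gives
\begin{equation}\label{eps}
\E|V_n-v_n|\le\varepsilon_n:=K_p\,(k!)^d\Big\{b+\frac{kA+A_1\sqrt\lambda}{\sqrt n}+\frac{L(A+1)}n\Big\},
\end{equation}
where $K_p$ depends only on $p$.

It remains to choose the weights. Let $\mathcal L_j$ be the Laguerre polynomial of degree $j$. For $c\ge1$ and $r=c/(c+1)$, set
\begin{equation}\label{lag}
w(\vec h)=r^{|\vec h|}\int_{\{\vec t\ge0:\ t_1+\dots+t_{k-1}\le c\}}\ \prod_{a=1}^{k-1}\mathcal L_{h_a-1}(t_a)\,\d\vec t
\end{equation}
if all $h_a\le\lceil c^3\rceil$, and $w(\vec h)=0$ otherwise. We take $L=k\lceil c^3\rceil$.

\begin{lemma}\label{L1}
For each $T>2$ there is $K_T$ such that, for all $c\ge K_T$ and $k\ge2$, the weights \eqref{lag} satisfy
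$$
A\le c^{2k-2}e^{c/2},\qquad b\le K_T\,k\,c^{2k-2}e^{-c(T-2)/2}.
$$
\end{lemma}

Because the integral in \eqref{lag} is over a simplex rather than a cube, the exponential factors do not depend on $k$.

\subsection{Consistency and minimax rate}

\begin{thm}\label{T1}
\begin{enumerate}
\item[(i)] Let $T\le2$. Then $\mathcal H_0(T)$ contains the law of $n$ independent vectors with identical margins whose Kendall's tau jumps from $0$ to $1/2$ after time $\ip{n/2}$. No test has power above its level against this alternative.
\item[(ii)] Use the weights \eqref{lag} with $c=\sqrt{\log n}$ and $k=\lceil\log\log n\rceil$, and let $\phi_n=\1(V_n>1/\log n)$. For every $T>2$ and all copulas $C\neq C'$,
$$
\sup_{\mathcal H_0(T)}\E\phi_n\to0,\qquad\inf_{\mathcal H_1(T,C,C')}\E\phi_n\to1 .
$$
\end{enumerate}
\end{thm}

The test in (ii) does not use the value of $T$. When $c$ is tuned to $T$, the same statistic attains the best possible polynomial rate.

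\begin{thm}\label{T2}
Fix $T>2$ and $k\ge2$, and put $\rho_n=n^{-(T-2)/(2T-2)}$.
\begin{enumerate}
\item[(i)] If $\delta_n/\{\rho_n(\log n)^{2k+1}\}\to\infty$, then $\mathcal R_n(T,k,\delta_n)\to0$.
\item[(ii)] If $\delta_n=o\{\rho_n(\log n)^{-2}\}$, then $\mathcal R_n(T,k,\delta_n)\to1$.
\end{enumerate}
\end{thm}

In the proof of (ii), each component uses at most three different m.c.d.f.s.

\section{Break detection in the copula when the mean time between marginal breaks grows}

\subsection{The threshold for the parametric rate}

We now let $T=T_n$ and use weights of bounded total mass. For an integer $\ell\ge2$, take the gaps $h_j=j^2+1$, $0\le j<\ell$. Define the Lagrange weights for extrapolation to zero, and an associated polynomial, by
\begin{equation}\label{lagr}
w_j=\prod_{i\ne j}\frac{h_i}{h_i-h_j},\qquad f(z)=1-\sum_{j=0}^{\ell-1}w_jz^{h_j}.
\end{equation}
Put $\beta=\beta_{(1,\ldots,1)}$. Its $h$-th convolution power is $\beta_{(h,\ldots,h)}$. If the weight $w_j$ is given to the gap vector $(h_j,\ldots,h_j)$, then $b=\|f(\beta)\|_1$.

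\begin{lemma}\label{L2}
We have $\sum_j|w_j|\le17$, $\sum_j|w_j|h_j\le16\sqrt\ell$ and $\|f(\beta)\|_1\le17(2ek\lambda\ell)^\ell$.
\end{lemma}

\begin{thm}\label{T3}
Fix $k\ge2$.
\begin{enumerate}
\item[(i)] If $\liminf T_n/\log n>0$, then $\mathcal R_n(T_n,k,\delta_n)\to0$ whenever $\sqrt n\,\delta_n\to\infty$.
\item[(ii)] If $T_n=o(\log n)$, then $\mathcal R_n(T_n,k,M/\sqrt n)\to1$ for every $M>0$.
\end{enumerate}
\end{thm}

\subsection{Equivalence with the test based on the latent sample}

We use the condition of \citet{Seg12}, which is also assumed by \citet{Roh16}.

\begin{condition}\label{smooth}
For each $j$, the derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{\vec u\in[0,1]^d:0<u_j<1\}$.
\end{condition}

Set $\dot C_j=0$ elsewhere, and let
$$
\psi_{\vec u}(\vec v)=\1(\vec v\le\vec u)-C(\vec u)-\sum_{j=1}^d\dot C_j(\vec u)\{\1(v_j\le u_j)-u_j\}.
$$
Let $\D_C$ be the centred Gaussian process on $[0,1]^{d+1}$ with continuous paths and covariance $(s\wedge t-st)\int\psi_{\vec u}\psi_{\vec v}\,\d C$. Write $C_{a:b}$ for the empirical copula of $\vec U_a,\ldots,\vec U_b$. An oracle who knew the margins of every observation could compute the statistic of \citet{BKRS14} from the latent sample:
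$$
S_n^\circ=\max_{1\le t<n}\int\Big\{\frac{t(n-t)}{n^{3/2}}(C_{1:t}-C_{t+1:n})\Big\}^2\d C_{1:n}.
$$
Its null limit is $S_C=\sup_s\int\D_C(s,\vec u)^2\,\d C(\vec u)$. This is also the limit of Rohmer's statistic for a fixed number of known breaks.

Suppose that $T_n/\log n\to\infty$. Take $\ell=\lceil\log n\rceil$ and choose $k=k_n$ such that
\begin{equation}\label{tune}
k\to\infty,\qquad k\le\log n,\qquad k^{d+1}\log n=o(T_n).
\end{equation}
Put $L=k\ell^2$ and $n'=n-L$. Let $\hat C_{i,h}$ be the empirical copula of $\vec X_i,\vec X_{i+h},\ldots,\vec X_{i+(k-1)h}$, that is, the empirical distribution function of their rank vectors divided by $k$. With the weights \eqref{lagr}, define
$$
Y_i(\vec u)=\sum_jw_j\hat C_{i,h_j}(\vec u),\qquad\bar Y=\frac1{n'}\sum_{i\le n'}Y_i,\qquad\bar C=\frac1{n'}\sum_{i\le n'}\hat C_{i,1}.
$$
For $\vec\xi\in\{-1,1\}^n$, let
$$
S_n(\vec\xi)=\max_{t\le n'}\int\Big[\frac1{\sqrt n}\sum_{i\le n'}\Big\{\1(i\le t)-\frac t{n'}\Big\}\xi_i\{Y_i(\vec u)-\bar Y(\vec u)\}\Big]^2\d\bar C(\vec u).
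$$
The test statistic is $\hat S_n=S_n(1,\ldots,1)$.

To resample it, cut $\{1,\ldots,n\}$ into consecutive blocks of length $\lceil n^{3/4}\rceil$, the last possibly shorter, and give each block an independent fair sign. Independent draws $\vec\xi^{(1)},\vec\xi^{(2)},\ldots$ yield replicates $\hat S_n^{(a)}=S_n(\vec\xi^{(a)})$. The p-value is $\hat p_n=\Pr(\hat S_n^{(1)}\ge\hat S_n\mid\vec X_1,\ldots,\vec X_n)$. No derivative of $C$ has to be estimated.

\begin{thm}\label{T4}
Assume $T_n/\log n\to\infty$ and \eqref{tune}. Let $H_{0,c}$ hold in model \eqref{model} with a fixed copula $C$ satisfying Condition~\ref{smooth}. For any sequence of margins and instants $m_q$, and any fixed $B$,
$$
\hat S_n-S_n^\circ\overset{\Pr}{\to}0,\qquad\big(\hat S_n,\hat S_n^{(1)},\ldots,\hat S_n^{(B)}\big)\leadsto\big(S_C,S_C^{(1)},\ldots,S_C^{(B)}\big),
$$
where the $S_C^{(a)}$ are independent copies of $S_C$.

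If the distribution function $G_C$ of $S_C$ is continuous, then $\hat p_n$ is asymptotically uniform and $\hat p_n-\{1-G_C(S_n^\circ)\}\to0$ in probability. This last convergence also holds under every sequence of laws of $(\vec U_1,\ldots,\vec U_n)$ contiguous to $C^{\otimes n}$.
\end{thm}

The test thus has the same asymptotic power as the oracle test against all contiguous alternatives, abrupt or gradual.

\section{Discussions}

\subsection{The value of knowing the instants}

Suppose that all break instants are revealed, and cut the sample into blocks of length $k$. A fraction close to $(1-\lambda)^{k-1}$ of the blocks contain no break, and their patterns are independent draws from $\pi_k$. The rate $n^{-1/2}$ is then attainable for every fixed $T>1$. Our results measure the cost of hiding the instants. Consistency is lost for $T\le2$, and for fixed $T>2$ the rate deteriorates by a factor $n^{1/(2T-2)}$, up to logarithms. The rate is restored when $T$ reaches the order $\log n$.

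\subsection{Role of the assumptions}

The frequency of the breaks alone would not suffice. Let the observations be independent, and uniform on $[1,2]^d$ with probability $\epsilon$ and on $[0,1]^d$ otherwise. This sequence has the independence copula with about $2\epsilon(1-\epsilon)n$ marginal breaks. It is also an i.i.d.\ sequence with Kendall's tau $2\epsilon(1-\epsilon)$. For small $\epsilon$ its breaks come mostly in adjacent pairs, which memoryless arrivals with large $T$ exclude.

For fixed $T$, independence of the latent vectors cannot be replaced by geometric mixing. Indeed, switch between the same two cubes according to a stationary symmetric Markov chain with mean holding time $T>1$. The result is a stationary, geometrically mixing sequence with Kendall's tau $1/2$, although the copula in each regime is the independence copula.

\subsection{Remaining questions}

We have not determined the logarithmic factors in Theorem~\ref{T2}, nor treated serial dependence when $T$ grows. The tests of Theorems~\ref{T2}, \ref{T3} and~\ref{T4} use a lower bound on $T$. The results are asymptotic, and no simulation study has been carried out.

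\appendix

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{P1}]
For \eqref{P1a}, first replace $\xi_i$ by zero whenever $[i,i+L)$ contains one of $m_1,\ldots,m_p$ or the time of the copula change. This changes the partial sums by at most $(p+1)L(A+1)$.

For a remaining $i$, let $\vec J_{i,\vec h}$ be the vector of numbers of breaks in the $k-1$ gaps. Given $\vec\zeta$, the $k$ observations are independent and have the same copula. Their margins are determined by $N_i$ and $\vec J_{i,\vec h}$. Hence
$$
y_i:=\E(Y_i\mid\vec\zeta)=\sum_{\vec h}w(\vec h)\,g_i(N_i,\vec J_{i,\vec h}),
$$
where $g_i$ takes values in $[0,1]$, does not depend on $\vec h$, and satisfies $g_i(\cdot,\vec0)=\theta_i$. The vector $\vec J_{i,\vec h}$ has law $\beta_{\vec h}$ and is independent of $\mathcal G_i=\sigma(\zeta_s:s\le i)$. Therefore $|\E(y_i\mid\mathcal G_i)-\theta_i|\le b$.

For $s>i$, put $D_{i,s}=\E(y_i\mid\mathcal G_s)-\E(y_i\mid\mathcal G_{s-1})$. Only the terms with $|\vec h|\ge s-i$ depend on $\zeta_s$, so
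$$
|D_{i,s}|\le|\zeta_s-\lambda|\sum_{|\vec h|\ge s-i}|w(\vec h)| .
$$
The martingale $M_t=\sum_{s\le t}\sum_{i<s}\xi_iD_{i,s}$ thus has increments bounded by $A_1|\zeta_s-\lambda|$. By Doob's inequality, $\|\max_t|M_t|\|_{L^2}\le2A_1\sqrt{\lambda n}$. Finally,
$$
\Big|\sum_{i\le t}\xi_i\{y_i-\E(y_i\mid\mathcal G_i)\}-M_t\Big|=\Big|\sum_{i\le t}\xi_i\{y_i-\E(y_i\mid\mathcal G_t)\}\Big|\le A_1\le LA .
$$
This proves \eqref{P1a}.

For \eqref{P1b}, fix $\vec h$. Each set $\{i,i+h_1,\ldots,i+|\vec h|\}$ meets at most $k(k-1)$ of its other translates. The indices $i$ can therefore be split into $k^2$ classes within which these sets are disjoint. Given $\vec\zeta$, the terms of one class are independent with variance at most $1/4$. By Doob's inequality, a class with $m$ elements contributes at most $\sqrt m$. The sum over the classes is at most $k\sqrt n$, and summing over $\vec h$ gives \eqref{P1b}.
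\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
We use two classical facts \citep[(5.1.9) and (7.21.3)]{Sze75}. For $t\ge0$ and $|z|<1$,
$$
\sum_{j\ge0}\mathcal L_j(t)z^j=\frac1{1-z}\,e^{-tz/(1-z)},\qquad|\mathcal L_j(t)|\le e^{t/2}.
$$
The right side of \eqref{lag} is thus at most $r^{|\vec h|}c^{k-1}e^{c/2}$ in absolute value. Since $\sum_{h\ge1}r^h=c$, the bound on $A$ follows. The weights removed by the truncation have total absolute mass at most $kc^{2k-2}e^{c/2}r^{c^3}\le kc^{2k-2}e^{c/2-c^2/2}$. For $c\ge T$ this is within the claimed bound on $b$, so we may ignore the truncation.

Consider the signed measure $\nu_t=\sum_{h\ge1}r^h\mathcal L_{h-1}(t)\,{\rm Bin}(h,\lambda)$. Its generating function at $y\in[0,1]$ is $\omega e^{-t\omega}$, where $\omega=z/(1-z)>0$ and $z=r(1-\lambda+\lambda y)$. Put $T'=\{1-r(1-\lambda)\}^{-1}$ and $\varrho=r\lambda T'<1$. Then
$$
\omega=T'-1+\frac{T'\varrho y}{1-\varrho y},\qquad
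\omega e^{-t\omega}=(T'-1+\varrho y)\,e^{-t(T'-1)}\sum_{j\ge0}\mathcal L_j(tT')(\varrho y)^j .
$$
Since $\omega=c$ at $y=1$, we obtain $\|\nu_t\|_1\le ce^{-\kappa t}$ with $\kappa=T'/2-1$. Moreover $1/T'\le\lambda+1/c$, so that $T'\ge T-T^2/c$. In particular $\kappa c\ge1$ for large $c$.

As $\int_0^\infty\omega e^{-t\omega}\d t=1$, the measure $\int_0^\infty\nu_t\,\d t$ is the unit mass at zero. For the untruncated weights it follows that
$$
\beta_{\vec0}-\sum_{\vec h}w(\vec h)\beta_{\vec h}=\int_{\{\vec t\ge0:\ \sum t_a>c\}}\nu_{t_1}\otimes\dots\otimes\nu_{t_{k-1}}\,\d\vec t .
$$
The norm of this measure is at most
\[
c^{k-1}\kappa^{1-k}e^{-\kappa c}\sum_{j=0}^{k-2}\frac{(\kappa c)^j}{j!}\le e\,c^{2k-2}e^{-\kappa c}\le e^{1+T^2/2}c^{2k-2}e^{-c(T-2)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Put $m=\ell-1$. We have $\prod_{i=0}^mh_i\le(m!)^2\sinh(\pi)/\pi\le4(m!)^2$. The product $\prod_{i\ne j}|i^2-j^2|$ equals $(m-j)!(m+j)!/2$ for $j\ge1$, and $(m!)^2$ for $j=0$. Hence
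$$
|w_j|h_j\le8\binom{2m}{m+j}\Big/\binom{2m}m\le8 .
$$
The first two claims follow from $8\sum_{j\ge0}(j^2+1)^{-1}<17$ and $\binom{2m}m\ge4^m/(2\sqrt m)$.

Let $x=\beta-\beta_{\vec0}$, so that $\|x\|_1\le2k\lambda$. For $0\le t\le1$, $\beta_{\vec0}+tx$ is a probability measure. Taylor's formula with integral remainder, in the convolution algebra, gives for $h\le\ell^2$
$$
\Big\|\beta^h-\sum_{s<\ell}\binom hsx^s\Big\|_1\le\binom h\ell\|x\|_1^\ell\le(2ek\lambda\ell)^\ell .
$$
The sum over $s$ is a polynomial in $h$ of degree less than $\ell$, and the weights $w_j$ reproduce its value $\beta_{\vec0}$ at $h=0$. This proves the third claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T1}(ii), \ref{T2}(i) and \ref{T3}(i)]
In each case we use \eqref{eps} and Markov's inequality. Recall that $A_1\le LA$.

For Theorem~\ref{T1}(ii), we have $(k!)^dk^2c^{2k+1}=\exp\{O((\log\log n)^2)\}$. Lemma~\ref{L1} then gives $\varepsilon_n=o(1/\log n)$. On the other hand, $\Delta_k(C,C')$ is bounded away from zero for large $n$.

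For Theorem~\ref{T2}(i), take $c=(\log n)/(T-1)$. Then
\begin{equation}\label{balance}
e^{-c(T-2)/2}=n^{-1/2}e^{c/2}=\rho_n ,
\end{equation}
and $\varepsilon_n=O\{\rho_n(\log n)^{2k+1}\}$. Reject when $V_n>\delta_n/18$.

For Theorem~\ref{T3}(i), fix an integer $s$ so large that $\ell=\lceil s^{-1}\log n\rceil$ satisfies $2ek\lambda\ell\le e^{-1}$ for large $n$. Let $w(h,\ldots,h)$ be the coefficient of $z^h$ in $1-f(z)^s$, and give weight zero to the other gap vectors. By Lemma~\ref{L2},
$$
b\le\|f(\beta)\|_1^s\le17^s/n,\qquad A\le18^s,\qquad A_1\le16ks\,18^{s-1}\sqrt\ell,
$$
and we may take $L=ks\ell^2$. Since $\lambda\ell$ is bounded, $\varepsilon_n=O(n^{-1/2})$. Again reject when $V_n>\delta_n/18$.
\end{proof}

\section{Proofs of the lower bounds}

In all three constructions $m_1=t^*=\ip{n/2}$, and the other deterministic instants equal $n$. The first $m_1$ observations are i.i.d.\ with the independence copula $\Pi$, and have the same law under both hypotheses. We only need to describe the second period. The sum of the error probabilities of a test is at least one minus the total variation distance between the two laws.

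\begin{proof}[Proof of Theorem~\ref{T1}(i)]
Let the first observations be uniform on $[0,2]^d$. In the second period, use a two-state chain with uniform initial law and all transition probabilities equal to $1/2$. This is allowed because $1/2\ge1-\lambda$. Let the observation be uniform on $[0,1]^d$ in one state and on $[1,2]^d$ in the other. The copula is $\Pi$ in both states, so the law belongs to $\mathcal H_0(T)$. Yet the observations of the second period are i.i.d., with uniform margins on $[0,2]$ and Kendall's tau $1/2$.
\end{proof}

In the next two proofs we take $d=2$. For $d>2$, append independent uniform components.

\begin{proof}[Proof of Theorem~\ref{T2}(ii)]
We first approximate one observation by a signed combination of whole regimes. We use this to imitate a change of copula by a signed law for the margins, and then turn that signed law into a probability law.

Let $R_a(z)=az/\{1-(1-a)z\}$ be the generating function of the geometric law on $\{1,2,\ldots\}$ with mean $1/a$. Put
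$$
\delta=2\delta_n,\qquad c=\frac{\log n}{T-1},\qquad r=\frac c{c+1},\qquad\mu=\lambda(1-r),\qquad Q=R_{1-r}.
$$
Then $Q\circ R_\lambda=R_\mu$. The symbols $|\cdot|$ and $\preceq$, applied to series, are understood coefficient by coefficient. Throughout, $n$ is large.

\medskip\noindent\emph{Step 1: an approximate inverse of $R_\lambda$.} Define
$$
g(x)=\frac{Tx}{1+(T-1)x}\Big[1-\exp\Big\{-c\,\frac{1+(T-1)x}{1-rx}\Big\}\Big].
$$
The singularity at $-1/(T-1)$ is removable, so $g$ is analytic on $|x|<1/r$. We claim that
\begin{equation}\label{dom}
|g|\preceq MQ,\qquad|g\circ R_\lambda(z)-z|\preceq\eta R_\mu(z),
\end{equation}
where $M=O(ce^{c(T-2)/2})$ and $\eta=e^{-c/2}/\mu$.

On the unit disc, ${\rm Re}\,(1-y)^{-1}\ge1/2$ and ${\rm Re}\,\{y/(1-y)\}\ge-1/2$. The exponential in $g$ therefore has modulus at most $e^{c(T-2)/2+(T-1)/2}$. For $|x|\ge1$ we have $|1+(T-1)x|\ge T-2$. By the maximum principle, $g(x)/x=O(e^{c(T-2)/2})$ on the whole disc $|x|<1/r$. Cauchy's estimates give the first claim, since $Q$ has coefficients $(1-r)r^{j-1}$.

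Direct substitution gives
$$
g\circ R_\lambda(z)-z=-z\exp\big[-c/\{1-(1-\mu)z\}\big].
$$
This exponential is bounded by $e^{-c/2}$ on $|z|<1/(1-\mu)$. Cauchy's estimates give the second claim.

By \eqref{balance} and the assumption on $\delta_n$,
\begin{equation}\label{small}
\delta M/\mu\to0,\qquad\delta/\mu^2\to0,\qquad\sqrt n\,\delta\eta/\mu\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: nine pairs of margins.} Let $u_1,u_2,u_3$ be the uniform laws on $[0,1]$, $[1,2]$ and $[2,3]$. Each margin will be one of the three laws $u_{ij}=(u_i+u_j)/2$, $i\ne j$. Let $\mathcal S$ be the set of the nine ordered pairs of such margins.

Let $C'$ be the copula with density $1+\delta\,{\rm sgn}(u-\frac12)\,{\rm sgn}(v-\frac12)$. Its Kendall's tau is $\delta/2$, so that $\Delta_k(\Pi,C')\ge\delta_n$. For $s=(u_{ij},u_{i'j'})$ with $i<j$ and $i'<j'$, let $P_s$ and $P_s'$ be the laws with these margins and with copulas $\Pi$ and $C'$. Then
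$$
P'_s=P_s+\delta\Psi_s,\qquad\Psi_s=\frac{u_i-u_j}2\otimes\frac{u_{i'}-u_{j'}}2 .
$$
If $l$ is the third index, $(u_i-u_j)/2=u_{il}-u_{jl}$. Hence
$$
\Psi_s=\sum_{t\in\mathcal S}\alpha_{st}P_t,\qquad|\alpha_{st}|\le1,\qquad\sum_t\alpha_{st}=0 .
$$
All these measures have constant densities on the nine unit squares of $[0,3]^2$. We may therefore identify an observation with its square.

For a finite alphabet, consider the Banach algebra of summable real functions on finite words. The product is induced by concatenation, and the unit is the empty word. Total mass is multiplicative, and $|xy|\preceq|x||y|$. We use two such algebras, for words in $\mathcal S$ and for words in the squares. Let $\Phi$ be the continuous homomorphism from the first to the second with $\Phi(s)=R_\lambda(P_s)$. It maps the law of a finite sequence of margins to the law of the observations that this sequence produces under the copula $\Pi$. Put
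$$
\nu=\frac19\sum_sQ(s),\qquad\Lambda=\Phi\nu=\frac19\sum_sR_\mu(P_s),\qquad\Lambda'=\frac19\sum_sR_\mu(P'_s).
$$
Under the alternative, the copula is $C'$ and the sequence of margins is a concatenation of independent words with law $\nu$. The observations are then a concatenation of independent words with law $\Lambda'$.

\medskip\noindent\emph{Step 3: a signed imitation.} Let $G_s=\{1-(1-\mu)P_s\}^{-1}=1+\frac{1-\mu}\mu R_\mu(P_s)$. Since $\delta<\mu$, the resolvent expansion gives
$$
\Lambda'=\Lambda+\frac\mu9\sum_s\sum_{j\ge1}\delta^j(1-\mu)^{j-1}G_s(\Psi_sG_s)^j .
$$
We copy this formula in the algebra of words in $\mathcal S$:
$$
\gamma_s=1+\frac{1-\mu}\mu Q(s),\qquad\chi_s=\sum_t\alpha_{st}\,g(t),\qquad
\sigma=\frac\mu9\sum_s\sum_{j\ge1}\delta^j(1-\mu)^{j-1}\gamma_s(\chi_s\gamma_s)^j .
$$
We have $0\preceq\gamma_s\preceq9(1+\nu)/\mu$ and, by \eqref{dom}, $|\chi_s|\preceq9M\nu$. Thus
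$$
|\sigma|\preceq E_0(\nu),\qquad E_0(x)=9(1+x)\sum_{j\ge1}\{81\delta M\mu^{-1}x(1+x)\}^j,
$$
and $E_0(4)\to0$ by \eqref{small}. Each $\chi_s$ has total mass zero, and hence so has $\sigma$.

Next, $\Phi\gamma_s=G_s\preceq9(1+\Lambda)/\mu$ and $|\Psi_s|\preceq9\Lambda/\mu$. By \eqref{dom}, $|\Phi\chi_s-\Psi_s|\preceq9\eta\Lambda$. Expanding the products yields $|\Phi(\nu+\sigma)-\Lambda'|\preceq E_1(\Lambda)$, where
$$
E_1(x)=9(1+x)\sum_{j\ge1}\{81\delta\mu^{-1}x(1+x)\}^j\{(\mu^{-1}+\eta)^j-\mu^{-j}\}.
$$
The last factor is at most $j\eta(2/\mu)^{j-1}$. Hence $E_1(4)=O(\delta\eta/\mu)$ by \eqref{small}.

We need this bound in terms of $\Lambda'$. We have $P_s\preceq P'_s/(1-\delta)$ and
$$
R_\mu\Big(\frac z{1-\delta}\Big)=E_2(R_\mu(z)),\qquad E_2(x)=\frac x{1-\delta-\delta(1-\mu)x/\mu}.
$$
So $\Lambda\preceq E_2(9\Lambda')/9$, and $E_2(18)/9\to2$. With $E(x)=E_1\{E_2(9x)/9\}$, we obtain
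\begin{equation}\label{close}
|\Phi(\nu+\sigma)-\Lambda'|\preceq E(\Lambda'),\qquad E(0)=0,\qquad E(2)=o(n^{-1/2}),
\end{equation}
and $E$ has nonnegative coefficients.

\medskip\noindent\emph{Step 4: positivity.} The series $W=\sum_{j\ge1}2^{-j}(\nu+\sigma)^j$ converges, has total mass one, and vanishes on the empty word. We show that $W\succeq0$, by an induction in the style of the Golod--Shafarevich inequality.

The element $V=1+W$ satisfies $V=1+\frac12V\nu+\frac12V\sigma$. We claim that
$$
V(\omega)\ge\tfrac14(V\nu)(\omega)\ge0\qquad\text{for every word }\omega .
$$
This holds for the empty word. Let $\omega$ be nonempty, and assume the claim for its proper prefixes. Since $\nu$ and $\sigma$ vanish on the empty word, only these prefixes enter the following bounds. We have $(V\nu)(\omega)\ge0$, and $(V\nu^j)(\omega)\le4(V\nu^{j-1})(\omega)$ for $j\ge2$. Consequently
$$
|(V\sigma)(\omega)|\le\{VE_0(\nu)\}(\omega)\le\tfrac14E_0(4)\,(V\nu)(\omega)\le\tfrac12(V\nu)(\omega).
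$$
The identity for $V$ now gives the claim for $\omega$. Thus $W$ is a probability law on nonempty words.

\medskip\noindent\emph{Step 5: comparison.} Under the null hypothesis, keep the copula $\Pi$ and let the sequence of margins be a concatenation of independent words with law $W$. The observations are a concatenation of independent words with law $\Phi W$. Under the alternative, group the words into batches of independent geometric sizes with mean two. The observations are then a concatenation of independent words with law $W'=\sum_{j\ge1}2^{-j}\Lambda'^j$.

By \eqref{close}, $|\Phi W-W'|\preceq D(\Lambda')$, where
$$
D(x)=\sum_{j\ge1}2^{-j}\big[\{x+E(x)\}^j-x^j\big]=\sum_{j\ge1}D_jx^j .
$$
Here $D_j\ge0$ and $D(\sqrt2)=o(n^{-1/2})$. The Cauchy--Schwarz inequality gives, for every word $\omega$,
$$
\{\Phi W(\omega)-W'(\omega)\}^2\le W'(\omega)\sum_{j\ge1}2^jD_j^2\,\Lambda'^j(\omega).
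$$
Therefore $\chi^2(\Phi W,W')\le\sum_j2^jD_j^2\le D(\sqrt2)^2=o(1/n)$. The observations are determined by the first $n$ words. Their two laws are thus at total variation distance $o(1)$.
\end{proof}

The logarithmic losses in this construction are too large to locate the threshold $\log n$. For that purpose we use small marginal changes, for which it suffices to match autocovariances.

\begin{proof}[Proof of Theorem~\ref{T3}(ii)]
Since the models are nested, we may assume $T=T_n\ge2$. Fix $M>0$ and $\eta\in(0,1/2)$.

\medskip\noindent\emph{Step 1: a signed mixture of exponentials.} Put $J=\lceil2T\log(1/\eta)\rceil$ and $x_j=1-\frac\lambda2(1+j/J)$ for $1\le j\le J$. These points lie in $[1-\lambda,1-\lambda/2]$. The Blaschke product $\mathcal B(z)=\prod_j(x_j-z)/(1-x_jz)$ satisfies $0<\mathcal B(0)\le\eta$ and $\mathcal B(\infty)=1/\mathcal B(0)$. Partial fractions give
$$
1-\mathcal B(0)\mathcal B(z)=\sum_j\frac{\sigma_j}{1-x_jz},\qquad
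\sigma_j=\mathcal B(0)\frac{1-x_j^2}{x_j}\prod_{i\ne j}\frac{1-x_ix_j}{x_i-x_j}.
$$
The $\sigma_j$ alternate in sign, and $|\sigma_j|\le(4J)^{J-1}/\{(j-1)!(J-j)!\}\le e^{8J}=n^{o(1)}$. Since $|\mathcal B|=1$ on the unit circle, evaluation at zero and Parseval's identity give
\begin{equation}\label{pars}
\sum_j\sigma_j=1-\mathcal B(0)^2\ge\frac34,\qquad\sum_{h\ge1}\Big(\sum_j\sigma_jx_j^h\Big)^2\le\eta^2 .
\end{equation}
Let $\sigma_j^\pm$ be the positive and negative parts of $\sigma_j$. With $\epsilon=6M/\sqrt n$, put
$$
\Gamma_\pm(h)=\epsilon\sum_j\sigma_j^\pm x_j^h,\qquad a_\pm=\Gamma_\pm(0)^{1/2},\qquad a=a_+,\qquad\delta=a_+^2-a_-^2 .
$$
Then $0<a_-\le a\le n^{-1/4+o(1)}$ and $\delta\ge3\epsilon/4$.

\medskip\noindent\emph{Step 2: two hidden Markov models.} For each sign $\pm$, consider a chain on pairs $(j,\vartheta)$ with $\vartheta\in\{-1,1\}$, and initial law $\pi(j,\vartheta)=\epsilon\sigma_j^\pm/(2a_\pm^2)$. From $(j,\vartheta)$ it stays in place with probability $x_j$. Otherwise it is redrawn from the law proportional to $(1-x_{j'})\pi(j',\vartheta')$.

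This chain is allowed in our model. It is stationary, and $a_\pm^2\E(\vartheta_i\vartheta_{i+h})=\Gamma_\pm(h)$. Since it is redrawn with probability at least $\lambda/2$ from a fixed law, its kernel $\mathsf P$ contracts measures of total mass zero by the factor $1-\lambda/2$ in $\ell^1$.

Given the state, both margins have density $1+a_\pm\vartheta(1-2y)$ on $[0,1]$. In model $+$, the null, the copula is $\Pi$. In model $-$, the alternative, it has density $1+\delta(1-2u)(1-2v)$. The latter has Kendall's tau $2\delta/9\ge M/\sqrt n$.

Put $g(\vec y)=(1-2y_1)+(1-2y_2)$ and $g_2(\vec y)=(1-2y_1)(1-2y_2)$. In the two models, the density of an observation given the state is
\begin{equation}\label{emis}
1+a_\pm\vartheta\,g(\vec y)+a^2g_2(\vec y)+O(a^3).
\end{equation}
Here and below, the implied constants are absolute.

\medskip\noindent\emph{Step 3: predictive densities.} Number the observations of the second period from $1$. Let $\pi+e_i$ be the law of the state at time $i$ given the earlier observations, so that $e_1=0$. Bayes' formula changes this law by $O(a)$. Hence $\|e_{i+1}\|_1\le(1-\lambda/2)\{\|e_i\|_1+O(a)\}$, which gives $\|e_i\|_1=O(aT)$.

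Since $\vartheta$ has mean zero under $\pi$, the normalizing constant in Bayes' formula is $1+O(a^2T)$. Writing $\vartheta\pi$ for the measure with density $\vartheta$ with respect to $\pi$, we get
$$
e_{i+1}=\{e_i+a_\pm\,g(\vec X_i)\,\vartheta\pi+e'_i\}\mathsf P,
$$
where $e'_i$ has total mass zero and norm $O(a^2T)$. Iterate this relation and insert it in \eqref{emis}. The density of $\vec X_i$ given the past is
$$
1+g(\vec y)\sum_{1\le h<i}\Gamma_\pm(h)\,g(\vec X_{i-h})+a^2g_2(\vec y)+O(a^3T^2).
$$
Both predictive densities exceed $1/2$ for large $n$.

In model $+$, the variables $g(\vec X_i)$ are centred and bounded. Their covariance at lag $h\ge1$ is $\frac49\Gamma_+(h)$, and these covariances sum to $O(a^2T)=o(1)$. Their covariance matrix thus has bounded operator norm. Apply the chain rule for the Kullback--Leibler divergence, and bound each conditional divergence by the $\chi^2$ divergence. By \eqref{pars}, the divergence of model $+$ from model $-$ is
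$$
O\Big(n\sum_{h\ge1}\{\Gamma_+(h)-\Gamma_-(h)\}^2+na^6T^4\Big)=O(M^2\eta^2)+o(1).
$$
By Pinsker's inequality, $\liminf\mathcal R_n(T_n,k,M/\sqrt n)\ge1-O(M\eta)$. Let $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{T4}}

All bounds below are uniform in the margins, so we may condition on the $F_j^{q,r}$. Let $\theta(\vec u)$ be the mean of the empirical copula of $k$ independent vectors with copula $C$.

We use the following expansion for i.i.d.\ vectors under Condition~\ref{smooth} \citep[Proposition~3.3]{BKRS14}:
\begin{equation}\label{bkrs}
\max_{0\le s<t\le n}\ \sup_{\vec u}\frac1{\sqrt n}\Big|(t-s)\{C_{s+1:t}(\vec u)-C(\vec u)\}-\sum_{i=s+1}^t\psi_{\vec u}(\vec U_i)\Big|\overset{\Pr}{\to}0 .
\end{equation}
It implies that
$$
\epsilon_k:=k\sup_{\vec u}\E\Big\{C_{1:k}(\vec u)-C(\vec u)-\frac1k\sum_{i\le k}\psi_{\vec u}(\vec U_i)\Big\}^2\to0 .
$$
Indeed, the expression in braces is bounded by $2(d+1)\|G_k-C\|_\infty+d/k$, where $G_k$ is the empirical distribution function. The variables $\sqrt k\|G_k-C\|_\infty$ have bounded fourth moments, which gives uniform integrability.

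\medskip\noindent\emph{Step 1: linearization.} For signs $\xi_i$ that are constant on the blocks, put
$$
R(\vec u)=\frac1{\sqrt n}\max_{t\le n'}\Big|\sum_{i\le t}\xi_i\{Y_i(\vec u)-\theta(\vec u)-\psi_{\vec u}(\vec U_i)\}\Big| .
$$
We show that $\E R(\vec u)^2\to0$, uniformly in $\vec u$ and in the signs. Omit $\vec u$ from the notation, and let
$$
\bar\psi_{i,h}=\frac1k\sum_{a=0}^{k-1}\psi(\vec U_{i+ah}),\qquad Z_{i,h}=\hat C_{i,h}-C-\bar\psi_{i,h}.
$$
Since $\sum_jw_j=1$ and $\E(\bar\psi_{i,h}\mid\vec\zeta)=0$,
$$
Y_i-\theta-\psi(\vec U_i)=\{\E(Y_i\mid\vec\zeta)-\theta\}+\sum_jw_j\{Z_{i,h_j}-\E(Z_{i,h_j}\mid\vec\zeta)\}+\sum_jw_j\{\bar\psi_{i,h_j}-\psi(\vec U_i)\}.
$$
We bound the $L^2$ norm of the maximal signed partial sum of each of the three terms.

For the first term, Lemma~\ref{L2} and \eqref{tune} give $nb\to0$, $A\le17$ and $A_1\sqrt\lambda\le16k\sqrt{\ell\lambda}\to0$. The bound \eqref{P1a} is therefore $o(\sqrt n)$.

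For the second term, note that $|Z_{i,h}|\le d+2$. If no marginal break occurs between times $i$ and $i+(k-1)h$, the observations there have the same ranks as the latent vectors. Hence
$$
\sum_i\E Z_{i,h}^2\le n\epsilon_k/k+(d+2)^2kh(n\lambda+p).
$$
Split the indices into $k$ classes according to $\ip{i/h}$ modulo $k$. Within a class, the $Z_{i,h}$ are independent given $\vec\zeta$. By the inequalities of Doob and Cauchy--Schwarz, the gap $h$ contributes at most $2(k\sum_i\E Z_{i,h}^2)^{1/2}$. Summing with the weights $|w_j|$ gives at most
$$
34\sqrt{n\epsilon_k}+32(d+2)k\sqrt{\ell(n\lambda+p)}=o(\sqrt n).
$$

The third term is a combination, with bounded total weight, of differences $\psi(\vec U_{i+s})-\psi(\vec U_i)$ with $s\le L$. These telescope within each block. The partial sums are thus $O(n^{1/4}L)=o(\sqrt n)$.

\medskip\noindent\emph{Step 2: the integrating measure.} Regard $\bar C$ and $\theta$ as probability measures on the grid $\mathcal U=\{1/k,\ldots,1\}^d$. Replace the observations by the latent vectors in each $\hat C_{i,1}$. This changes nothing in a window without a break, and the resulting sequence is $k$-dependent with mean $\theta$. Hence
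$$
\E\|\bar C-\theta\|_1\le2k(\lambda+p/n')+k^d\sqrt{2k/n'}=o(k^{-d})
$$
by \eqref{tune}. Together with Step~1, this gives
\begin{equation}\label{Rsmall}
\int R^2\,\d\bar C\le\int R^2\,\d\theta+\|\bar C-\theta\|_1\sum_{\vec u\in\mathcal U}R(\vec u)^2\overset{\Pr}{\to}0 .
\end{equation}
Since $\theta\to C$ uniformly, we also have $\|\bar C-C\|_\infty\to0$ in probability.

\medskip\noindent\emph{Step 3: weak convergence.} Let $\vec\xi^{(0)}=(1,\ldots,1)$. For $0\le a\le B$, put
$$
\tilde\D_n^{(a)}(s,\vec u)=\frac1{\sqrt n}\sum_{i\le n}\{\1(i\le ns)-s\}\,\xi_i^{(a)}\psi_{\vec u}(\vec U_i).
$$
This is a bounded linear transform of the process $n^{-1/2}\sum_{i\le ns}\xi_i^{(a)}\{\1(\vec U_i\le\vec u)-C(\vec u)\}$. Given the signs, the latter is the difference of two sequential empirical processes of i.i.d.\ vectors, one for each sign. They are evaluated at time changes that are $1$-Lipschitz up to $1/n$. The process is therefore asymptotically uniformly equicontinuous.

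For $a\ne a'$, we have $n^{-1}\sum_{i\le ns}\xi_i^{(a)}\xi_i^{(a')}\to0$ in probability. Lindeberg's theorem, applied conditionally on the signs, then gives the finite-dimensional limits. Hence $\tilde\D_n^{(0)},\ldots,\tilde\D_n^{(B)}$ converge jointly, in $\ell^\infty([0,1]^{d+1})^{B+1}$, to independent copies of $\D_C$.

By \eqref{Rsmall}, $\|\bar Y-\theta\|_{L^2(\bar C)}=O_{\Pr}(n^{-1/2})$. Replacing $\bar Y$ by $\theta$ leaves $\hat S_n$ unchanged. In a replicate, it changes the process by $o_{\Pr}(1)$ in $L^2(\bar C)$, uniformly in $t$, because $\max_t|\sum_{i\le t}\xi_i^{(a)}|=O_{\Pr}(n^{7/8})$. In the linearized process, replacing $n'$ by $n$ costs $O(L/\sqrt n)$. By \eqref{Rsmall} again,
$$
S_n(\vec\xi^{(a)})=\sup_s\int\tilde\D_n^{(a)}(s,\vec u)^2\,\d\bar C(\vec u)+o_{\Pr}(1).
$$

The map $(x,G)\mapsto\sup_s\int x(s,\vec u)^2\,\d G(\vec u)$ is continuous at every pair with continuous $x$, for uniform convergence in $x$ and weak convergence in $G$. We may thus replace $\bar C$ by $C$. By \eqref{bkrs}, $S_n^\circ$ has the same expansion with $a=0$. This proves the two displayed assertions of the theorem.

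\medskip\noindent\emph{Step 4: p-values.} Suppose that $G_C$ is continuous, and let $\hat G_n$ be the conditional distribution function of $\hat S_n^{(1)}$ given the data. The joint convergence with $B=2$ gives $\E\hat G_n(x)\to G_C(x)$ and $\E\hat G_n(x)^2\to G_C(x)^2$. Thus $\hat G_n\to G_C$ in probability, pointwise and hence uniformly. It follows that $\hat p_n=1-G_C(S_n^\circ)+o_{\Pr}(1)$, and $\hat p_n$ is asymptotically uniform.

Finally, contiguity of the laws of the latent sample is preserved when the independent margins and break indicators are adjoined. Convergence to zero in probability carries over to contiguous laws, which proves the last assertion. \qed

\end{document}
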